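# When Is the Network Externality of a White Space Information Market Concave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A TV white space database can sell interference information, and this information improves as more users subscribe. Market models take the improvement to be concave in the subscriber share. We ask whether concavity follows from the underlying interference model, in which a subscriber picks the best of $K$ independent and statistically identical channels. We allow arbitrary TV interference with finite mean and study two regimes. In the *dense* regime, subscriber interference is Gaussian. In the *bursty* regime, it is compound Poisson and utility is affine in interference. The information value is always concave if and only if $K\le 3$ in the dense regime, and if and only if $K=2$ in the bursty regime. Above these thresholds it can approximate any continuous function, up to scaling and an affine term. At a fixed leasing share and with uniform user types, the maximum number of stable equilibria with subscribers therefore jumps from one to unbounded. In the dense regime we also determine all limits of information values as $K$ varies. We deduce that no tipping point exceeds one third of the users who share the unlicensed channels, and that this fraction is sharp.

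## I. Introduction

### A. Background

In a database-assisted TV white space network, users learn from a geo-location database which channels they may use. Luo, Gao, and Huang [1], [2] proposed that the database also sell information on channel quality. In the integrated market of [1], a user can lease a licensed channel, share the unlicensed channels for free, or share them with the help of purchased information.

This information has a positive network externality. The database can predict the interference caused by its own subscribers, so a larger subscriber share $\eta$ yields a larger information value $g(\eta)$. Assumption 3 of [1] requires $g$ to be concave. Appendix A of [1] gives an interference model for $g$ and states, without proof, that the assumption follows from it.

Concavity is plausible, since the fluctuation of a sum of $n$ independent terms grows like $\sqrt n$. However, the database also knows the interference from TV stations, and a subscriber cares only about the best channel. This leads to our question: *which externality functions does the interference model produce, and what do they allow the market to do?*

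### B. Contributions

The answer depends sharply on the number $K$ of unlicensed channels.

| Regime | $g$ is always concave | $g$ is arbitrary up to scaling and an affine term |
|---|---|---|
| Dense (Gaussian) | $K\le3$ | $K\ge4$ |
| Bursty (compound Poisson) | $K=2$ | $K\ge3$ |

Our main contributions are as follows.

- *Concavity thresholds.* We prove the middle column for all TV interference with finite mean. With affine utility, log-concave interference densities give concavity for every $K$ (Theorem 1).
- *Arbitrary shapes.* Above the thresholds, we prescribe any finite number of derivatives of $g$ of order two and higher. This gives the last column (Theorem 2).
- *Number of equilibria.* At a fixed leasing share, the concave cases have at most one stable equilibrium with subscribers. The other cases can have any number (Theorem 3). Such multiplicity also occurs with an endogenous leasing share when the licensed channel is valuable enough (Corollary 1).
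- *Laws valid for every $K$.* In the dense regime we characterize the closure of the set of information values (Theorem 4). At a fixed leasing share, this gives the sharp bounds $1/3$ on tipping points and $3/5$ on the database's optimal share, both as fractions of the users on unlicensed channels (Theorem 5).

Section II discusses related work, and Section III gives the model. Sections IV–VI present the results. Section VII gives examples, and Section VIII concludes. The proofs are in the Appendix.

## II. Related Work

Tipping points in markets with network effects go back to Rohlfs [3]. The market studied here is that of [1], [2]. We derive its externality function from the interference model instead of postulating it.

The value of information is known to be nonconcave in many decision problems. Radner and Stiglitz [4] and Chade and Schlee [5] studied small amounts of information. Frazier and Powell [6] studied selection among several alternatives. In those problems, noisy signals refine an estimate of a fixed quantity. Here each subscriber reveals one additive part of the interference, and concavity turns on the number of alternatives.

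Mathematically, our information value is the centered expected maximum of independent random walks. Allaart [7] showed that centered expected maxima increase under convolution. De la Peña et al. [8] decomposed the expected maximum into per-step gains and proved concavity for Gaussian walks with a common starting point. We treat random starting points and non-Gaussian steps.

The closest analytical work concerns entropies along the heat flow. The Tsallis entropy of a density on the line is concave in time for orders up to three. This is a result of Hung; see Wu, Yu, and Guo [9] and Sun [10]. Our identity (7) is the corresponding integration by parts, applied to a distribution function. The passage from a wrong sign in one derivative to wrong signs in higher derivatives, used in Lemma 3, appears for entropies in [9, Prop. 3]. Gu and Sellke [11] found a wrong sign in the fifth derivative of the Shannon entropy. These works concern the signs of individual derivatives, whereas Theorem 2 controls the values of arbitrarily many derivatives at once. We are not aware of an earlier result of this type for expected maxima.

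## III. System Model

### A. Interference Information

We follow [1, Appendix A]. There are $K\ge2$ unlicensed channels and $M$ users per channel. With subscriber share $\eta$, each channel carries $n=\lfloor M\eta\rfloor$ subscribers. The interference on channel $k$ known to the database is
$$Y_k(n)=v_k+w_{k,1}+\dots+w_{k,n}.$$
The TV terms $v_k$ are copies of $v\ge0$, and the subscriber terms $w_{k,m}$ are copies of $w\ge0$. All terms are independent and have finite means. The remaining interference is independent of these terms and i.i.d. across channels. It comes from outside systems and from non-subscribers, who also contribute copies of $w$.

A subscriber chooses the channel with the smallest $Y_k(n)$, while a non-subscriber chooses at random. Subscribing thus lowers the expected interference by
$$G(n)=\mathbb E\,Y_1(n)-\mathbb E\min_k Y_k(n).$$
When utility is affine in interference, $G$ is the information value up to a choice of units.

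### B. Two Regimes

To treat $\eta$ as continuous, let $X=-v$ and let $W$ be one of the following centered processes.

- *Dense regime:* $W$ is a Brownian motion with variance $\sigma^2>0$ per unit time.
- *Bursty regime:* $W(t)=-\sum_i s_i\,(N_i(r_it)-r_it)$. The sum is finite and nonempty, $s_i,r_i>0$, and the $N_i$ are independent unit-rate Poisson processes.

With independent copies $X_k$ and $W_k$, define
$$V(t)=\mathbb E\max_{k\le K}\big(X_k+W_k(t)\big)-\mathbb EX\quad(t\ge0),\qquad g=V|_{[0,1]}. \tag{1}$$
We call $g$ the *information value*. An *instance* consists of $K$, the law of $v$, and the parameters of $W$. A time change $t\mapsto\tau t$ gives another instance of the same regime.

The bursty regime is an exact case of the finite model. If $w$ has the law of $\sum_i s_iN_i(r_i/M)$, then $G(n)=g(n/M)$. The dense regime is the large-$M$ limit, even for nonlinear rates and utilities.

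**Lemma 1 (Dense Limit).** *Let each channel carry $\lfloor Mu\rfloor$ users, where $0<u\le1$, and let $0\le\eta\le u$. Let the TV interference be $\sqrt M\,v$, and let $w$ have mean $\mu$ and variance $\sigma^2>0$. Let the outside interference have a fixed law with finite mean. Suppose that interference $z$ gives rate $\rho(z/M)$, and that utility is a function $U$ of the expected rate. Assume that $\rho$ and $U$ are $C^1$, that $\rho'$ is bounded, and that $\kappa=-(U\circ\rho)'(\mu u)>0$. Then the utility gain from subscribing is $M^{-1/2}(\kappa g(\eta)+o(1))$, with $g$ as in the dense regime.*

This covers the Shannon rate when signal and noise powers scale with $M$.

### C. Subscription Dynamics

As in [1], user types $\theta$ are uniform on $[0,1]$. Let $\eta_L$ be the leasing share. A user's payoff is

- $\theta f(1-\eta_L)$ from the free service,
- $\theta\,[f(1-\eta_L)+g(\eta)]-\pi$ from subscribing, and
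- $\theta L-\pi_L$ from leasing.

Here $f$ is a $C^1$ congestion function, $L>f+g$ is the utility of a licensed channel, and $\pi,\pi_L>0$ are prices.

Except in Corollary 1, we fix $\eta_L$ and write $u=1-\eta_L>0$. This is the database's position in the market share game of [1], and $u=1$ is the pure information market. Best responses of the types in $[0,u]$ update the subscriber share by
$$\Phi(\eta)=\max\{u-\pi/g(\eta),\,0\}.$$
An *active equilibrium* is a fixed point $\eta>0$, that is, a solution of
$$Q(\eta):=(u-\eta)\,g(\eta)=\pi. \tag{2}$$
It is *stable* if it attracts all nearby shares, and otherwise it is a *tipping point*.

The map $\Phi$ is continuous and nondecreasing, and for $\eta>0$ the difference $\Phi(\eta)-\eta$ has the sign of $Q(\eta)-\pi$. Hence an active equilibrium is stable exactly when $Q-\pi$ passes from positive to negative there.

## IV. Shape of the Information Value

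### A. Concave Cases

**Theorem 1 (Concavity).**

*(a) If $K=2$, then $G$ is concave, and $g$ is concave in both regimes.*

*(b) If $K=3$, then $g$ is concave in the dense regime.*

*(c) For every $K$, the sequence $G$ is concave if $w$ has a log-concave density and $v$ is constant or has a log-concave density.*

The proof is in Appendix C. Part (c) covers exponentially distributed powers, as under Rayleigh fading with a common path loss. It does not cover intermittent transmitters, or TV interference with several distinct levels.

### B. Arbitrary Shapes

One more channel removes every restriction on curvature.

**Theorem 2 (Arbitrary Shape).** *Fix $K\ge4$ in the dense regime or $K\ge3$ in the bursty regime. Let $h:[0,1]\to\mathbb R$ be continuous and let $\epsilon>0$. There are an instance in which $v$ has a smooth compactly supported density, and constants $a,b\in\mathbb R$ and $c>0$, such that*
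$$\left|\frac{g(\eta)-a-b\eta}{c}-h(\eta)\right|\le\epsilon\qquad\text{for all }\eta\in[0,1].$$

*Proof sketch.* We first find one nonconcave instance. It follows that each derivative of $V$ of order at least two can have either sign. We then add to the law of $v$ a rare, narrow cluster of very strong interference. A suitable cluster controls one derivative of $V$ and barely affects the lower ones. A hierarchy of clusters lets us prescribe a Taylor polynomial. The full proof is in Appendix D.

Thus Assumption 3 of [1] is an additional hypothesis on the radio environment, and does not follow from the interference model alone. Theorem 2 concerns shape: the amplitude $c$ in our construction is small.

## V. Market Equilibrium

**Theorem 3 (Number of Equilibria).** *Fix $u\in(0,1]$.*

*(a) Let $K\le3$ in the dense regime or $K=2$ in the bursty regime. Every price has at most two active equilibria, of which at most one is stable.*

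*(b) Fix $K\ge4$ in the dense regime or $K\ge3$ in the bursty regime. For every $\ell$, some instance has at least $\ell$ stable active equilibria at each price in a nonempty open interval.*

The multiplicity survives when users also choose freely whether to lease.

**Corollary 1 (Integrated Market).** *In the cases of Theorem 3(b), fix $\ell$ and $f$. There are an instance, a utility $L$, and prices $(\pi_L,\pi)$ for which the simultaneous best-response dynamics of $(\eta_L,\eta)$ has at least $\ell$ stable equilibria. All three services have positive shares in each of them.*

The proofs are in Appendix E. With four channels, the outcome at given prices can therefore depend on the initial subscriber base through arbitrarily many thresholds. Our construction places these thresholds at small shares. The next section determines how large they can be in the dense regime.

## VI. Laws Valid for Every Number of Channels

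Throughout this section we consider the dense regime. Let $\mathcal C$ be the set of functions $g:[0,1]\to[0,\infty)$ for which $\psi(s)=g(s^2)$ is convex and nondecreasing, and $\psi(s)/s$ is nonincreasing.

**Theorem 4 (Attainable Externalities).** *The uniform closure of the set of information values, over all $K$, $\sigma$, and $v$, is exactly $\mathcal C$.*

In particular, $g(\eta)/\sqrt\eta$ is always nonincreasing. This property can replace concavity in bounding market outcomes.

To state the bounds, recall the market share game of [1]. The database chooses $\eta\in[0,u]$, and up to terms independent of $\eta$ its payoff is
$$\eta\,(u-\delta\eta_L-\eta)\,g(\eta)-c_A\eta. \tag{3}$$
Here $c_A\ge0$ is its unit cost. The parameter $\delta\in[0,1]$ is its revenue share under revenue sharing, and $\delta=0$ under wholesale pricing.

**Theorem 5 (Share Bounds).** *Fix $u\in(0,1]$.*

*(a) For every instance and price, at most one active equilibrium lies in $[u/3,u]$, and every tipping point is at most $u/3$.*

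*(b) Given finitely many disjoint open subintervals of $(0,u/3)$, there are an instance (with $K$ large) and a price for which each subinterval contains a stable equilibrium and a tipping point.*

*(c) Every maximizer of (3) is at most $3u/5$, and this bound is attained.*

The proofs are in Appendices F and G. In practical terms, suppose that a price supports an equilibrium above $u/3$. The database can reach that equilibrium by seeding one third of the unlicensed-channel users, whatever the interference laws are.

## VII. Examples

### A. Intermittent Users

Concavity can fail without any TV interference. Let $K=30$ and $v=0$. Let $w=1$ with probability $0.9$ and $w=0$ otherwise. Then
$$G(n)=0.9\,n-\sum_{j=1}^n \mathbb P\big(\mathrm{Bin}(n,0.9)\ge j\big)^{30}.$$

| $n$ | 1 | 2 | 3 |
|---|---|---|---|
| $G(n)$ | 0.8576 | 1.0585 | 1.3029 |
| $G(n)-G(n-1)$ | 0.8576 | 0.2009 | 0.2444 |

**Observation 1.** *The third subscriber per channel adds about 22% more information value than the second.*

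### B. Constant TV Interference

In the dense regime with constant $v$, the value $g$ is a positive multiple of $\sqrt\eta$. Hence $Q$ has its peak at $u/3$.

**Observation 2.** *As the price rises to the peak value of $Q$, the tipping point rises to $u/3$. If $\delta=c_A=0$, the database's optimal share is $3u/5$.*

## VIII. Conclusion

We derived the shape of the positive network externality in a white space information market from its interference model. In each of two regimes, one additional channel separates guaranteed concavity from arbitrary curvature. At a fixed leasing share, the same channel separates one stable active equilibrium from arbitrarily many. In the dense regime, the bounds $1/3$ and $3/5$ hold for every number of channels.

Three questions remain open. First, we do not know the smallest $K$ for which $G$ can be nonconcave when $v$ is constant. Theorem 1 and Section VII place it between 3 and 30. Second, one could quantify how large the departure from concavity can be for a given $K$. Third, we followed [1] in spreading subscribers evenly over the channels, and an endogenous allocation may change the thresholds.

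## Appendix

### A. Proof for Lemma 1

For either service, let $z$ be the total interference on the chosen channel, and put $\xi=(z-M\mu u)/\sqrt M$. Then $|\xi|$ is at most the sum of the corresponding $K$ quantities for the individual channels. Each of these is a sum of $v_k$, a term bounded in $L^2$, and a term tending to zero in $L^1$. So $\xi$ is uniformly integrable in $M$.

The difference
$$\sqrt M\,\big[\rho(\mu u+\xi/\sqrt M)-\rho(\mu u)\big]-\rho'(\mu u)\,\xi$$
tends to zero in probability and is bounded by a constant times $|\xi|$. Its mean therefore tends to zero, and the utility equals
$$U(\rho(\mu u))-M^{-1/2}\big(\kappa\,\mathbb E\xi+o(1)\big).$$
The two services differ in $\mathbb E\xi$ by $G(\lfloor M\eta\rfloor)/\sqrt M$. This tends to $g(\eta)$ by the central limit theorem and uniform integrability. ∎

### B. Properties of the Information Value

The function $V$ is unchanged when $X$ is shifted by a constant. Hence any bounded $X$ corresponds to an admissible $v\ge0$.

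**Lemma 2.**

*(i) $V$ is nonnegative, nondecreasing, and unbounded, and $V(t)\le V(0)+O(\sqrt t)$.*

*(ii) Replacing $X$ by $X'$ changes $V$ by at most $(K+1)\,\mathbb E|X-X'|$.*

*(iii) Let $C>0$. Add $D=C/((K-1)\varepsilon)$ to $X$ independently with probability $\varepsilon$. As $\varepsilon\to0$, the resulting function tends pointwise to $V+C$.*

*Proof.* The maximum is convex and $W$ is a martingale, so $V$ is nonnegative and nondecreasing. Jensen's inequality and subadditivity give
$$\mathbb E\max_kW_k(t)\le V(t)\le V(0)+\mathbb E\max_kW_k(t).$$
The expectation is of order $\sqrt t$ for large $t$, which proves (i). Part (ii) follows from $|\max x_k-\max x'_k|\le\sum|x_k-x'_k|$.

For (iii), if some channel is shifted, the new maximum differs from $D$ by at most $\max_k|X_k+W_k(t)|$. This event has probability $K\varepsilon+O(\varepsilon^2)$. So the expected maximum increases by $K\varepsilon D+O(\varepsilon)$, while $\mathbb EX$ increases by $\varepsilon D$. ∎

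Let $\mathcal S$ be the set of distribution functions with a $C^\infty$ compactly supported density. Let $F\in\mathcal S$ be the distribution function of $X$, and let $F_t$ be that of $X+W(t)$. Then
$$V(t)=\int(F_t-F_t^K)\,dx,\qquad \partial_tF_t=\mathcal LF_t.$$
In the dense regime, $\mathcal L=\frac{\sigma^2}2\partial_x^2$. In the bursty regime, $\mathcal L=\sum_i\mathcal J_{s_i,r_i}$, where
$$\mathcal J_{s,r}F=r\,[F(\cdot+s)-F-sF'].$$
These operators commute with $\partial_x$. For $q\in\{1,\infty\}$ they satisfy
$$\|\mathcal J_{s,r}F\|_q\le2rs\,\|F'\|_q,\qquad \|\mathcal J_{s,r}F\|_q\le\tfrac12rs^2\,\|F''\|_q. \tag{4}$$

The density of $F_t$ is a Schwartz function, locally uniformly in $t$, and $\int\mathcal L^jF_t\,dx=0$ for $j\ge1$. So $V$ is smooth on $[0,\infty)$, and $V^{(j)}(t)=\Lambda_j(F_t;\mathcal L)$ for $j\ge1$, where
$$\Lambda_j(F;\mathcal L)=-\sum_{j_1+\dots+j_K=j}\binom{j}{j_1,\dots,j_K}\int\prod_{k=1}^K\mathcal L^{j_k}F\,dx. \tag{5}$$

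Formula (5) makes sense for any bounded smooth $F$ with Schwartz derivative. In each product, we can estimate one factor with $j_k\ge1$ in $L^1$ and the others in $L^\infty$. Hence $\Lambda_j$ is bounded on bounded sets, and continuous, with respect to $\|F\|_\infty$ and the $L^1$ and $L^\infty$ norms of finitely many derivatives of $F$. These norms do not increase with $t$, because $F_t$ is an average of translates of $F$.

### C. Proof for Theorem 1

*(a)* If $Y_1,Y_2$ are i.i.d. with finite mean and characteristic function $\varphi$, then
$$\mathbb EY_1-\mathbb E\min(Y_1,Y_2)=\tfrac12\,\mathbb E|Y_1-Y_2|=\frac1{2\pi}\int\frac{1-|\varphi(\xi)|^2}{\xi^2}\,d\xi.$$
For $G$ we have $|\varphi|^2=|\varphi_v|^2|\varphi_w|^{2n}$. For $V$ we have $|\varphi|^2=|\varphi_v|^2e^{-t\lambda(\xi)}$ with $\lambda\ge0$. These expressions are convex in $n$ and in $t$, respectively.

*(b)* By Lemma 2(ii) and a time change, we may assume $F\in\mathcal S$ and $\sigma=1$. Write $p=F_t'$. For any $K\ge3$, formula (5) and one integration by parts give
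$$V''(t)=\frac{K(K-1)}4\int F_t^{K-2}\,(pp''-p'^2)\,dx. \tag{6}$$
Two more integrations by parts give
$$V''(t)=\frac{K(K-1)}4\int\Big[\frac{(K-2)(K-3)}3F_t^{K-4}p^4-2F_t^{K-2}p'^2\Big]dx. \tag{7}$$
For $K=3$ the first term is absent, since $\int p^2p'\,dx=0$. Hence $V''=-3\int F_t\,p'^2\,dx\le0$.

*(c)* Convolution preserves log-concavity, so $Y_k(n)$ is constant or has a log-concave density. We use the following known fact [12, Thm. 3.B.7]: if $Y$ has a log-concave density and $Z$ is independent of $Y$, then the quantile function of $Y+Z$ minus that of $Y$ is nondecreasing. The same is trivially true for constant $Y$.

For each $k$, couple $Y_k(n)$ and $Y_k(n+1)$ through their quantile functions, using independent uniform variables for different $k$. The gaps $d_k(n)=Y_k(n)-\min_lY_l(n)$ then satisfy $d_k(n)\le d_k(n+1)$. With fresh independent copies $w_k$ of $w$,
$$G(n+1)-G(n)=\mathbb Ew-\mathbb E\min_k\big(d_k(n)+w_k\big).$$
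The right-hand side is nonincreasing in $n$. ∎

### D. Proof for Theorem 2

Let $\mathcal L_*=\frac12\partial_x^2$ in the dense regime and $\mathcal L_*=\mathcal J_{1,1}$ in the bursty regime. Let $K$ be as in the theorem.

**Lemma 3.** *For each $j\ge2$ there are $H_j^+,H_j^-\in\mathcal S$ with $\pm\Lambda_j(H_j^\pm;\mathcal L_*)>0$.*

*Proof.* We first find $F\in\mathcal S$ for which $V$ is not concave.

*Dense regime.* Put $\alpha=3/K$. Fix a distribution function $F^{\circ}$ that equals $x^\alpha$ on $[0,\frac12]$, is smooth on $(0,\infty)$, and equals 1 for large $x$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $0<\gamma<\frac12$, let $F(x)=\chi(x/\gamma)F^{\circ}(x)$, which belongs to $\mathcal S$.

Consider (7) at $t=0$. The integral over $x\ge\frac12$ does not depend on $\gamma$. Neither does the integral over $x\le\gamma$, which scales as $\gamma^{\alpha K-3}=1$. On $[\gamma,\frac12]$ the integrand is
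$$\alpha^2\Big[\frac{(K-2)(K-3)}3\alpha^2-2(1-\alpha)^2\Big]\frac1x=\frac{\alpha^2(K-3)}{K}\cdot\frac1x.$$
Since $K\ge4$, we get $V''(0)\to+\infty$ as $\gamma\to0$.

*Bursty regime.* Let $v=0$ with probability $a\in(0,1/K)$, and $v=1$ otherwise. Then
$$V(t)=\mathbb Ev+t-\sum_{i\ge1}\mathbb P\big(v+N(t)\ge i\big)^K=\mathbb Ev+t-(1-ae^{-t})^K+O(t^K).$$
Since $K\ge3$, the coefficient of $t^2$ is $\frac12Ka(1-a)^{K-2}(1-Ka)>0$. So $V$ is not concave. By Lemma 2(ii), this remains true for a sufficiently close law in $\mathcal S$.

*Higher derivatives.* Take such an $F$, and suppose that $V^{(j)}$ does not take both signs on $[0,\infty)$ for some $j\ge2$. Then $V^{(j-1)}$ is monotone. Its limit at infinity is zero, because otherwise $|V|$ would grow at least linearly, contrary to Lemma 2(i). Hence $V^{(j-1)}$ does not take both signs either.

Repeating this argument shows that $V'$ is monotone with limit zero. Since $V'\ge0$, it is nonincreasing, which contradicts nonconcavity.

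Thus $\Lambda_j(F_t;\mathcal L_*)$ takes both signs as $t$ varies. Cut off the density of $F_t$ smoothly far from the origin and renormalize it. By continuity of $\Lambda_j$, this gives $H_j^\pm\in\mathcal S$. ∎

**Lemma 4.** *For each $m\ge1$ there are a generator $\mathcal L$ of the given regime and a family $F_\omega$, indexed by $\omega=(\omega_2,\dots,\omega_m)\in[-1,1]^{m-1}$, with the following properties.*

1. *$F_\omega$ is a convex combination of finitely many fixed members of $\mathcal S$, with weights continuous in $\omega$.*
2. *For $2\le j\le m$, we have $\pm\Lambda_j(F_\omega;\mathcal L)>1$ whenever $\omega_j=\pm1$.*

*In the dense regime, $\mathcal L=\mathcal L_*$.*

*Proof.* For $m=1$, take $\mathcal L_*$ and any member of $\mathcal S$. Now let $m\ge2$, and let $\mathcal L$ and $F_\omega$ be given for $m-1$. For $\zeta\in[-1,1]$, put
$$H_\zeta=\tfrac{1+\zeta}2H_m^++\tfrac{1-\zeta}2H_m^-.$$
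Choose $\Gamma>0$ such that, for both signs,
$$\Gamma\,|\Lambda_m(H_m^\pm;\mathcal L_*)|>2+\max_\omega|\Lambda_m(F_\omega;\mathcal L)|. \tag{8}$$

For small $s>0$, set

- $r=s^{-2}$ and $\tilde{\mathcal L}=\mathcal L$ in the dense regime;
- $r=s^{-3/2}$ and $\tilde{\mathcal L}=\mathcal L+\mathcal J_{s,r}$ in the bursty regime.

Define $\varepsilon>0$ by $\varepsilon^Ksr^m=\Gamma$. Then $\varepsilon\to0$ as $s\to0$. Let
$$\tilde F_{\omega,\zeta}(x)=\varepsilon\,H_\zeta\Big(\frac{x-x_0}s\Big)+(1-\varepsilon)F_\omega(x).$$

Choose $x_0$ so negative that, for all $\omega$ and $\zeta$, the first density lies to the left of the second. We require this even after both supports are enlarged by $m$ times the largest jump of $\tilde{\mathcal L}$. For $2\le j\le m$, the integrals in (5) then split exactly:
$$\Lambda_j(\tilde F_{\omega,\zeta};\tilde{\mathcal L})=\varepsilon^K\Lambda_j\Big(H_\zeta\big(\tfrac{\cdot-x_0}s\big);\tilde{\mathcal L}\Big)+\Lambda_j\big(\varepsilon+(1-\varepsilon)F_\omega;\tilde{\mathcal L}\big). \tag{9}$$

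In the first term, substitute $y=(x-x_0)/s$. The operator $\tilde{\mathcal L}$ becomes $r\mathcal L_*$ in the dense regime. In the bursty regime it becomes
$$r\Big(\mathcal L_*+\sum_i\mathcal J_{s_i/s,\;r_i/r}\Big),$$
where $(s_i,r_i)$ are the parameters of $\mathcal L$. Since $1/(rs)=\sqrt s$, the first bound in (4) shows that the added sum is $O(\sqrt s)$ on the functions involved.

In the second term of (9), the bursty regime has the extra operator $\mathcal J_{s,r}$. Since $rs^2=\sqrt s$, it is $O(\sqrt s)$ by the second bound in (4).

Therefore, in both regimes and uniformly in $(\omega,\zeta)$,
$$\Lambda_j(\tilde F_{\omega,\zeta};\tilde{\mathcal L})=\Gamma r^{\,j-m}\big[\Lambda_j(H_\zeta;\mathcal L_*)+o(1)\big]+\Lambda_j(F_\omega;\mathcal L)+o(1)\qquad(s\to0).$$
For $j<m$ the first summand tends to zero, so the strict inequalities on the compact faces $\omega_j=\pm1$ persist. For $j=m$, condition (8) gives the required inequalities on $\zeta=\pm1$. Fix a sufficiently small $s$ and put $\omega_m=\zeta$. ∎

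*Proof of the theorem.* Choose $m\ge2$ and a polynomial $P(\eta)=\sum_{j<m}c_j\eta^j$ within $\epsilon/2$ of $h$. Take the family of Lemma 4, and let $V_\omega$ be the corresponding functions (1).

The Poincaré–Miranda theorem [13] states that a continuous map from $[-1,1]^d$ to $\mathbb R^d$ has a zero if each coordinate is nonpositive on its lower face and nonnegative on its upper face. Hence $(V_\omega''(0),\dots,V_\omega^{(m)}(0))$ takes every value in $[-1,1]^{m-1}$.

For small $\tau>0$, we can therefore choose $\omega$ with
$$V_\omega^{(j)}(0)=j!\,c_j\,\tau^{m-j}\quad(2\le j<m),\qquad V_\omega^{(m)}(0)=0.$$
By Appendix B, $V_\omega^{(m+1)}(t)$ is bounded uniformly in $\omega$ and $t$. Taylor's theorem gives, uniformly in $\eta\in[0,1]$,
$$V_\omega(\tau\eta)=a+b\eta+\tau^m\big(P(\eta)+O(\tau)\big),$$
where $a=V_\omega(0)-\tau^mc_0$ and $b=\tau V_\omega'(0)-\tau^mc_1$. Take $g(\eta)=V_\omega(\tau\eta)$ and $c=\tau^m$, with $\tau$ small enough. ∎

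### E. Proofs for Theorem 3 and Corollary 1

*Theorem 3(a).* The proof of Theorem 1 shows that $V$ is concave on $[0,\infty)$. It is also nondecreasing and unbounded, so it is strictly increasing. For distinct $\eta,\eta'\in[0,u]$,
$$Q\Big(\frac{\eta+\eta'}2\Big)-\frac{Q(\eta)+Q(\eta')}2\ \ge\ \frac{(\eta'-\eta)\,(g(\eta')-g(\eta))}4>0.$$
Thus $Q$ is strictly concave, and (2) has at most two solutions. If it has two, then $Q>\pi$ between them, so the smaller one is not stable.

*Theorem 3(b).* Put $x_j=j/(2\ell)$ for $1\le j\le2\ell$. Apply Theorem 2 with $h(x_j)=(-1)^{j-1}$ and $\epsilon=\frac12$. The numbers $R_j=V(x_j)-a-bx_j$ then have signs $(-1)^{j-1}$. Since $V$ is nondecreasing and $R_1>R_2$, we have $b>0$.

For $T>1$, put $C=bT-a$. Then
$$(T-x_j)\big(V(x_j)+C\big)-bT^2=(T-x_j)R_j-bx_j^2.$$
Fix $T$ so large that $C>0$ and these numbers have the signs of the $R_j$. By Lemma 2(iii), the same signs occur with $V+C$ replaced by the function $\tilde V$ of another law in $\mathcal S$.

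Take $g(\eta)=\tilde V(T\eta/u)$ and $\eta_j=ux_j/T$. Then $Q(\eta_j)-\pi$ has sign $(-1)^{j-1}$ for all $\pi$ near $ubT$.

By Sard's theorem, we can choose such a $\pi$ that is a regular value of $Q$. The first solution of (2) in each interval $(\eta_{2i-1},\eta_{2i})$ then has $Q'<0$, so it is stable. By the implicit function theorem, these $\ell$ solutions persist for nearby prices. ∎

*Corollary 1.* Use the instance and price just constructed, with any $u<1$, and let $\pi_L=uL$. The indifferent types are
$$\theta_{AB}=\frac{\pi}{g(\eta)},\qquad\theta_{LB}=\frac{\pi_L}{L-f(1-\eta_L)},\qquad\theta_{LA}=\frac{\pi_L-\pi}{L-f(1-\eta_L)-g(\eta)}.$$
Where $\theta_{AB}<\theta_{LB}$ and $\theta_{LA}<1$, best responses send $(\eta_L,\eta)$ to $(1-\theta_{LA},\,\theta_{LA}-\theta_{AB})$.

Let $\eta^*$ be one of the $\ell$ equilibria. As $L\to\infty$, both $\theta_{LA}$ and $\theta_{LB}$ tend to $u$ in $C^1$ near $(1-u,\eta^*)$. At that point $\theta_{AB}=u-\eta^*<u$, so the formula applies nearby for large $L$. The update thus tends in $C^1$ to the map $(\eta_L,\eta)\mapsto(1-u,\Phi(\eta))$.

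The Jacobian of this map at $(1-u,\eta^*)$ is diagonal, with entries $0$ and
$$\Phi'(\eta^*)=1+Q'(\eta^*)/g(\eta^*)\in[0,1).$$
For large $L$, the update is therefore a contraction of a small closed ball about this point into itself. We obtain $\ell$ stable equilibria whose three shares are close to $1-u$, $\eta^*$, and $u-\eta^*$, all of which are positive. ∎

### F. Proof for Theorem 4

Center $X$, and let the $Z_k$ be independent standard normal variables. Then
$$\psi(s)=\mathbb E\max_k(X_k+s\sigma Z_k).$$
This function is convex and even in $s$, so it is nondecreasing for $s\ge0$.

Moreover, $\psi(s)/s=\mathbb E\max_k(X_k/s+\sigma Z_k)$ is convex in $1/s$. By Jensen's inequality it is smallest at $1/s=0$, so it is nondecreasing in $1/s$. Hence $g\in\mathcal C$. The set $\mathcal C$ is closed under uniform limits.

Conversely, let $g\in\mathcal C$. The defining conditions make $\psi$ continuous on $[0,1]$. They also give its supporting lines at interior points nonnegative slopes and intercepts. So it suffices to approximate functions
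$$\psi(s)=\max_{i\le I}\,(a_i+b_is),\qquad a_i,b_i>0.$$

Fix $\beta>\max_ib_i$, and let $\sigma=\beta/\sqrt{2\ln K}$. For large $K$, give each channel type $i$ and value $X=a_i$ with probability $K^{(b_i/\beta)^2-1}$. Give it $X=0$ otherwise.

As $K\to\infty$, we have $\mathbb EX\to0$. In probability, the number of type-$i$ channels is $K^{(b_i/\beta)^2+o(1)}$, and the number of remaining channels is $K^{1+o(1)}$. The maximum of $n$ standard normal variables, divided by $\sqrt{2\ln n}$, tends to 1 in probability. Hence
$$\max_k(X_k+s\sigma Z_k)\to\max\{\beta s,\psi(s)\}\quad\text{in probability}.$$

The left-hand side is bounded in $L^2$, because $\mathbb E\max_kZ_k^2=O(\ln K)$. So the expectations converge. They are nondecreasing in $s$ and the limit is continuous, so the convergence is uniform. Finally, the limit is within $\beta-\max_ib_i$ of $\psi$, and this difference can be made arbitrarily small. ∎

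### G. Proof for Theorem 5

*(a)* Write
$$Q(\eta)=(u-\eta)\sqrt\eta\cdot\frac{g(\eta)}{\sqrt\eta}.$$
The first factor is nonnegative and strictly decreasing on $[u/3,u]$. The second is positive and nonincreasing by Theorem 4. So $Q$ is strictly decreasing on $[u/3,u]$. Hence (2) has at most one solution there, and a solution above $u/3$ is stable.

*(b)* Let $s_*=\sqrt{u/3}$. Define $\psi_0(s)=1/(u-s^2)$ on $[0,s_*]$, and $\psi_0(s)=s\,\psi_0(s_*)/s_*$ on $[s_*,1]$. On $(0,s_*)$,
$$\psi_0'>0,\qquad\psi_0''>0,\qquad\psi_0-s\psi_0'=\frac{u-3s^2}{(u-s^2)^2}>0.$$
The last expression vanishes at $s_*$, so the two pieces join in a $C^1$ manner. Thus $\psi_0(\sqrt\eta)$ belongs to $\mathcal C$, and it gives $Q\equiv1$ on $[0,u/3]$.

Because the three inequalities are strict, we stay in $\mathcal C$ after adding to $\psi_0$ a small multiple of any smooth function compactly supported in $(0,s_*)$. Choose this function so that $Q-1$ has signs $-,+,-$ at three successive points of each given subinterval.

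By Theorem 4 and Lemma 2(ii), the same signs occur for an instance with law in $\mathcal S$. Take a regular value $\pi$ of its function $Q$ close to 1. In each subinterval, $Q-\pi$ then has a zero with positive slope and a zero with negative slope. The first is a tipping point, and the second is stable.

*(c)* Put $u'=u-\delta\eta_L$, so that $u'\le u$. A positive share above $u'$ makes (3) negative, whereas $\eta=0$ gives zero. This settles the case $u'\le0$.

If $u'>0$, then $\eta^{3/2}(u'-\eta)$ is nonnegative and strictly decreasing on $[3u'/5,u']$. Multiplying by $g(\eta)/\sqrt\eta$ and subtracting $c_A\eta$ preserves the strict decrease. So every maximizer is at most $3u'/5\le3u/5$. Equality holds when $v$ is constant and $\delta=c_A=0$. ∎
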